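# How Many Modes Does Root Cancellation Create in a DSGE Posterior?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the posterior modes that arise when a shock in a linear Gaussian DSGE model is specified as ARMA(1,1) but is in fact white noise. We assume a nonsingular spectrum, local identification of the other parameters, and nonzero long-run effects of the shock. The number of modes near the line on which the roots cancel then grows like the logarithm of the sample size $T$. We compute the limiting constant for Beta priors and any fixed tempering of the likelihood, and it is the same in every such model. It equals $(1+\sqrt5)/4\pi$ under a uniform prior and decays exponentially with the tightness of the prior. The modes vanish when tightness passes a sharp threshold at $\log\log T$. These counts omit a thin layer next to the unit root. For a directly observed shock and a flat prior, we count all modes in the stationary and invertible region.

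JEL CLASSIFICATION: C11, C15, C32, E10

KEY WORDS: Bayesian Analysis, DSGE Models, Multimodality, Root Cancellation, Tempering

## 1 Introduction

Posterior distributions of dynamic stochastic general equilibrium (DSGE) models often have several modes. Herbst and Schorfheide (2013), hereafter HS, respond with a sequential Monte Carlo (SMC) sampler that moves from the prior to the posterior through tempered bridge distributions. One of their examples is the price-markup shock of Smets and Wouters (2007), hereafter SW, an ARMA(1,1) process with coefficients $\rho$ and $\mu$. Under SW's Beta priors the posterior is well behaved, apart from one minor mode. Under uniform priors HS find modes on both sides of the line $\rho=\mu$, on which the two roots cancel.

In this paper we ask how many modes such a line carries, and how their number depends on the prior and on the stage of the tempering schedule. The limiting likelihood is flat along the line. Any modes there are produced by sampling noise, so identification analysis cannot count them.

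We obtain three results. First, consider a regular linear Gaussian model in which the shock is white noise. The number of modes near the line obeys a law of large numbers at rate $\log T$, once a thin layer next to the unit root is set aside. The limit is an explicit function of one number $\lambda$, which is twice the order at which the prior vanishes at $\rho=\mu=1$, divided by the tempering exponent. No other feature of the model enters. Second, for priors that vanish at this point, the modes are absent if $\lambda$ exceeds $\log\log T$ by a fixed factor, and their number diverges if $\lambda$ falls short by a fixed factor. Third, when the shock is observed directly, the exact likelihood has asymptotically $\frac{1+\sqrt5}{2\pi}\log T$ modes in the entire stationary and invertible region.

The closest earlier work is Hannan (1982), who studies the likelihood ratio for white noise against ARMA(1,1). The idea of approximating the score by a stationary Gaussian process on a logarithmic scale goes back to that paper. Veres (1987), Andrews and Ploberger (1996), and Dacunha-Castelle and Gassiat (1999) develop the theory of such tests. These papers concern the supremum or an average of the likelihood, rather than the number of its peaks. Åström and Söderström (1974) show that the limiting ARMA criterion has no false local optima. Wheeler and Ionides (2024) document false optima in finite samples, and Kleibergen and Hoek (2000) discuss root cancellation in Bayesian inference. Améndola and Riffo (2026) study the critical points of pure AR and MA likelihoods algebraically.

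Our question is the analogue of the one that Reeds (1985) answered for the Cauchy location model. The limit process is the one attached to random polynomials by Dembo, Poonen, Shao, and Zeitouni (2002). We borrow from that literature, for example Tao and Vu (2015), the device of bounding root counts by Jensen's formula and an anti-concentration inequality.

Section 2 sets up the model, and Section 3 states the general results. Section 4 treats the observed shock and the SW priors. Section 5 concludes. All proofs are in the Appendix.

## 2 Root Cancellation in DSGE Models

### 2.1 The Likelihood

Let one exogenous process follow $u_t=\rho u_{t-1}+\sigma(\varepsilon_{1t}-\mu\varepsilon_{1,t-1})$. Write $\theta=(\beta,\rho,\mu)$, where $\beta$ collects $\sigma$ and all other parameters. With $\delta=\rho-\mu$ and $w_t=\rho w_{t-1}+\varepsilon_{1t}$,
$$u_t=\sigma(\varepsilon_{1t}+\delta w_{t-1}),\qquad \mathbb E_tu_{t+h}=\sigma\delta\rho^{h-1}w_t\quad(h\ge1).$$
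The state vector of a determinate linear model responds to $u_t$ through a term $\sum_{h\ge0}B_h\mathbb E_tu_{t+h}$, where the $B_h$ decay geometrically (Sims, 2002). Let $\Phi$ be the state transition matrix and $\Lambda$ the measurement matrix. The observables are then $y_t=\Psi_\theta(L)\varepsilon_t$, with $\varepsilon_t\sim iidN(0,I)$ and
$$\Psi_\theta(z)=\Psi^0(z;\beta)+\delta\,\frac{\psi(z;\beta,\rho)}{1-\rho z}\,(1,0,\ldots,0).\tag{1}$$
Here $\psi=\sigma\Lambda(I-\Phi z)^{-1}(B_0z+\sum_{h\ge1}\rho^{h-1}B_h)$. Only the form (1) is used below.

Let $g(z;\beta)$ be the first column of $\Psi^0$. The spectral density is $f_\theta=\Psi_\theta(z)\Psi_\theta(z^{-1})'$ with $z=e^{-i\omega}$. The data are $Y=D_T(y_1',\ldots,y_T')'$, where $D_T$ is a known matrix of full row rank whose kernel has bounded dimension. This allows some series to be differenced or demeaned. The function $p(Y|\theta)$ is the exact stationary Gaussian likelihood.

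### 2.2 Bridge Distributions

The sampler of HS passes through the densities
$$\pi_\phi(\theta)\propto[p(Y|\theta)]^\phi p(\theta),\qquad 0<\phi\le1.$$
A *mode* is a strict local maximum. Since $\pi_\phi$ has the same modes as $p(Y|\theta)[p(\theta)]^{1/\phi}$, lowering $\phi$ and tightening the prior are the same operation for our purposes.

## 3 Theoretical Properties

We write $\int$ for the average over $\omega\in[-\pi,\pi]$.

**Assumption 1** *The data are generated with $\beta=\beta_0$ and $\rho=\mu$, with spectral density $f_0$. Moreover:*

*(i) $\Psi^0$ and $\psi$ are holomorphic near $\{|z|\le1,\ \beta=\beta_0,\ \rho=1\}$, real for real arguments, and rational in $z$ of bounded degree;*

*(ii) $f_0(\omega)$ is positive definite for every $\omega$;*

*(iii) the information matrix for $\beta$, $\mathcal I_{ab}=\frac12\int\operatorname{tr}(f_0^{-1}\partial_af\,f_0^{-1}\partial_bf)$, is positive definite;*

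*(iv) $\bar g=g(1;\beta_0)\ne0$ and $\bar\psi=\psi(1;\beta_0,1)\ne0$.*

In (iv), $\bar g$ is the cumulative response to a one-time impulse in $u_t$, and $\bar\psi$ is the long-run response to a permanent shift.

**Assumption 2** *The prior is $p(\theta)=(1-\rho)^{b_1-1}(1-\mu)^{b_2-1}\tilde p(\theta)$, where $b_1,b_2>0$ and $\tilde p$ is positive and analytic near $(\beta_0,1,1)$.*

This covers Beta and uniform priors for $\rho$ and $\mu$. Define
$$\gamma=b_1+b_2-2,\qquad \lambda=2\gamma/\phi .$$
Let $M_T$ be the number of modes of $\pi_\phi$ in the tube
$$|\beta-\beta_0|<r,\qquad |\rho-\mu|<r(1-\rho),\qquad d_T<1-\rho<r.\tag{2}$$
In particular, $M_T$ is a lower bound for the total number of modes. With $Z_1,Z_2$ independent standard normals, define
$$\kappa(\lambda)=\frac{e^{-|\lambda|}}{\sqrt{2\pi}}\;\mathbb E\left|Z_1+\Big(1+\frac{Z_1}{\sqrt{Z_1^2+4|\lambda|}}\Big)Z_2\right|.\tag{3}$$

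**Theorem 1** *[Number of Modes] Let Assumptions 1 and 2 hold, fix $\phi\in(0,1]$, and let $d_T\to0$ and $Td_T\to\infty$. For every sufficiently small $r>0$,*
$$\frac{M_T}{\log(1/d_T)}\xrightarrow{p}\frac{\kappa(\lambda)}2 .$$
*Asymptotically, half of these modes have $\rho>\mu$ and half have $\rho<\mu$. As $|\lambda|$ increases from $0$ to $\infty$, $e^{|\lambda|}\kappa(\lambda)$ decreases from $(1+\sqrt5)/2\pi$ to $\sqrt2/\pi$.*

For $d_T=T^{-1}\log T$, the theorem gives $M_T\approx\frac12\kappa(\lambda)\log T$. To see where the limit comes from, put $\rho=\tanh s$ and maximize $\phi^{-1}\log\pi_\phi$ over $\beta$ and $\mu$. The result is approximately $\frac12\xi(s)^2-\lambda s$ plus a constant, where $\xi$ is a stationary Gaussian process with covariance $\operatorname{sech}(s-\tilde s)$. Modes occur where $\xi\dot\xi$ crosses the level $\lambda$ from above, a dot denoting the derivative in $s$. These crossings occur at rate $\kappa(\lambda)$, and the range of $s$ has length about $\frac12\log(1/d_T)$.

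Because $\kappa$ is positive, no fixed Beta prior removes the modes. The next theorem says how much tightening, or tempering, does.

**Theorem 2** *[Threshold] Let Assumptions 1 and 2 hold with $\gamma>0$, and let $T^{-1}\log T\le d_T\le T^{-a}$ for some $a\in(0,1)$. Let $\phi$ vary with $T$ so that $\lambda/\log\log T\to c\in(0,\infty)$. For every sufficiently small $r>0$:*

*(i) if $c>1$, then $\mathbb P(M_T=0)\to1$;*

*(ii) if $c<1$, then $\mathbb P\big(M_T\ge(\log T)^{1-c-\alpha}\big)\to1$ for every $\alpha>0$.*

Along the tempering schedule, the modes in the tube therefore appear at $\phi\approx2\gamma/\log\log T$.

The roots need not cancel exactly. Suppose the true parameters are $\beta_0$, a fixed $\rho\in(-1,1)$ at which (1) holds with $\psi$ bounded on $|z|=1$, and $\mu=\rho+O(T^{-1/2})$. In the notation of the Appendix, the likelihood ratio with respect to exact cancellation has second moment $\det(I-\Delta^2)^{-1/2}$, which is bounded by (A.1). Events of vanishing probability therefore remain so, and all three theorems of this paper carry over.

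## 4 Applications

### 4.1 A Directly Observed Shock

Theorem 1 is silent about modes outside the tube. When $y_t=u_t$, we can account for all of them.

**Theorem 3** *[Complete Count] Let $y_1,\ldots,y_T$ be $iidN(0,\sigma_0^2)$. Let $M_T^{all}$ be the number of modes of the exact zero-mean Gaussian ARMA(1,1) likelihood on $\{\sigma>0,\ |\rho|<1,\ |\mu|<1\}$. Then*
$$\frac{M_T^{all}}{\log T}\xrightarrow{p}\frac{1+\sqrt5}{2\pi}.$$
*For the modes with $0<\rho,\mu<1$, the limit is half as large.*

Under a flat prior, the same count applies to every bridge distribution.

### 4.2 The Smets-Wouters Priors

SW give both coefficients of the markup shock a Beta prior with mean 0.5 and standard deviation 0.2. This means $b_1=b_2=2.625$, so $\lambda=6.5$ at $\phi=1$. The diffuse prior of HS has $\lambda=0$. By the last statement of Theorem 1,
$$665<\kappa(0)/\kappa(6.5)<762 .$$
Moving to the diffuse prior thus multiplies the rate at which modes accumulate by roughly 700. At $T=200$, the leading term $\frac12\kappa(\lambda)\log T$ is about 1.4 under the diffuse prior and 0.002 under the SW prior.

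These magnitudes agree with the contrast that HS report, but the comparison is only suggestive. We have not verified Assumption 1 for the SW model, which also estimates its means, and lower-order terms matter at this sample size.

## 5 Conclusion

Under our regularity conditions, a single redundant root generates an unbounded number of posterior modes. Their rate of accumulation depends only on the tempering exponent and on the prior near the unit root. A moderately tight prior suppresses them by a large factor, so relaxing it can change the appearance of a posterior abruptly. Our results concern the number of modes. They do not measure the probability mass near each mode or the time that a sampler spends there.

## Appendix

### A.1 Standard Facts

The symbols $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ denote the operator, Frobenius and trace norms. The vector $\zeta$ is standard normal. Constants $C$ may change from line to line.

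**(F1)** *Cauchy's formula.* Suppose a random holomorphic function has $L^p$ norm at most $K$ at each point of a fixed domain. Then its supremum over a fixed compact subset, and that of any given derivative, has $L^p$ norm at most $CK$. A sequence with such a bound is tight for locally uniform convergence.

**(F2)** *Jensen's formula.* A function $F$ holomorphic on a fixed bounded convex domain has at most $C\log(\sup|F|/|F(s_0)|)$ zeros in a fixed compact subset containing $s_0$.

**(F3)** For real symmetric $A$, the form $Q=\zeta'A\zeta-\operatorname{tr}A$ has variance $2\|A\|_2^2$, and
$$\mathbb P\big(|Q|>\sqrt{2t\,\mathbb V[Q]}+2\|A\|t\big)\le2e^{-t}$$
(Boucheron, Lugosi, and Massart, 2013, Example 2.12). Hence $\|Q\|_{L^p}\le C(\sqrt p\|A\|_2+p\|A\|)$, also for complex $A$.

**(F4)** Let $Q=(Q_a)$ be a vector of such forms, and let $Z\sim N(0,\Omega)$. For $G\in C^2$,
$$|\mathbb EG(Q)-\mathbb EG(Z)|\le C\sup|G''|\sum_{a,b}\big(|\mathbb E[Q_aQ_b]-\Omega_{ab}|+\|A_aA_b\|_2\big)$$
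(Nourdin and Peccati, 2012, Theorem 6.1.2).

**(F5)** A nonzero real polynomial $P(\zeta)$ of degree at most $k$ satisfies $\mathbb P(|P|\le t\|P\|_{L^2})\le C_kt^{1/k}$ (Carbery and Wright, 2001).

**(F6)** *Bulinskaya's lemma.* Suppose a process on an interval has $C^1$ paths and marginal densities that are uniformly bounded near a level. Then almost surely it does not touch that level with zero derivative (Azaïs and Wschebor, 2009, Proposition 1.20).

### A.2 Local Coordinates and the Score

Put $c_0=(\bar\psi'f_0(0)^{-1}\bar\psi)(\bar g'f_0(0)^{-1}\bar g)>0$. Introduce coordinates $s$ and $v=(\tau,x)$ by
$$\rho=\tanh s,\qquad \beta=\beta_0+\tau/\sqrt T,\qquad \delta=x\operatorname{sech}(s)/\sqrt{c_0T}.$$
*Window* $j$ is the interval $[j,j+1)$. For this window set $d=e^{-2j}$, $n=Td\le T$, and $\varrho(v)=|\tau|/\sqrt T+|x|/\sqrt n$. For fixed $s$ in the window, the first two conditions in (2) define a convex slice on which $\varrho\le Cr$. Taking $r$ small forces $j$ to be large.

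Let $\mathcal D_j$ be the set of complex $s$ within distance $1/4$ of the window. Each use of (F1) shrinks this radius slightly, without change of notation. On $\mathcal D_j$ we have $|\operatorname{sech}s|\asymp\sqrt d$ and $|1-\rho z^{\pm1}|\asymp d+|\omega|$.

Let $\Gamma(\varphi)$ be the block Toeplitz matrix with symbol $\varphi$, and let $\Gamma_0=\Gamma(f_0)$. Define
$$\zeta=(D_T\Gamma_0D_T')^{-1/2}Y,\quad P=(D_T\Gamma_0D_T')^{-1/2}D_T\Gamma_0^{1/2},\quad \Delta(\varphi)=P\Gamma_0^{-1/2}\Gamma(\varphi)\Gamma_0^{-1/2}P'.$$
Then $\zeta$ is standard normal, $PP'=I$, and $I-P'P$ has bounded rank. With $\eta=f_\theta-f_0$, $\Delta=\Delta(\eta)$ and $R=(I+\Delta)^{-1}$, the log likelihood is, up to a constant,
$$\ell=-\tfrac12\log\det(I+\Delta)-\tfrac12\zeta'R\zeta .$$
By Assumption 1(ii) and the integral representation of $\Gamma(\varphi)$,
$$\|\Delta(\varphi)\|\le C\sup|\varphi|,\qquad\|\Delta(\varphi)\|_2^2\le CT\!\int|\varphi|^2,\qquad\|\Delta(\varphi)\|_1\le CT\!\int|\varphi|.\tag{A.1}$$

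By Widom's identity (Böttcher and Silbermann, 1999), $\Gamma(\varphi\tilde\varphi)-\Gamma(\varphi)\Gamma(\tilde\varphi)$ is a sum of two products of truncated Hankel operators. For rational symbols of bounded degree, it has bounded rank and norm at most $2\sup|\varphi|\sup|\tilde\varphi|$. Apply this once to replace $\Gamma_0^{-1}\Gamma(\varphi)$ by $\Gamma(f_0^{-1}\varphi)$, and again to multiply two such matrices. For these symbols we obtain
$$\operatorname{tr}\big(\Delta(\varphi)\Delta(\tilde\varphi)\big)=T\!\int\operatorname{tr}(f_0^{-1}\varphi f_0^{-1}\tilde\varphi)+O(\sup|\varphi|\sup|\tilde\varphi|).\tag{A.2}$$

Let $k(\omega)=T^{-1/2}+n^{-1/2}d/(d+|\omega|)$, so that $\sup k\le2n^{-1/2}$ and $T\int k^2\le C$. By (1), each derivative of $\eta$ in $\tau$ brings a factor $O(T^{-1/2})$. Each derivative in $x$ brings a factor $O(n^{-1/2}d/(d+|\omega|))$. Hence, for $s\in\mathcal D_j$ and complex $v$ with $\varrho(v)$ below a small fixed constant,
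$$|\eta|\le C\varrho,\quad|\partial_v\eta|\le Ck,\quad|\partial_v^2\eta|\le Ck^2,\quad|\partial_v\eta-\partial_v\eta|_{v=0}|\le C\varrho k.\tag{A.3}$$
On this domain $\|\Delta\|\le1/2$, so $\ell$ is holomorphic.

Subscripts $a,b$ denote derivatives in $v$. The score at $v=0$ is $S(s)=(S_\tau,X(s))$, with entries $\frac12(\zeta'\Delta_a\zeta-\operatorname{tr}\Delta_a)$. Its component $S_\tau$ does not depend on $s$. Put
$$\mathcal J(s)=\mathbb E[S(s)S(s)'],\qquad \mathcal J_\infty=\operatorname{diag}(\mathcal I,1),\qquad W=\tfrac12\tfrac{\partial}{\partial s}\big(S'\mathcal J^{-1}S\big).$$

**Lemma A.1** *Uniformly on $\mathcal D_j$, $\mathcal J(s)=\mathcal J_\infty+O(d^{1/3}+n^{-1})$. For points in one or two such domains,*
$$\mathbb E[X(s)X(\tilde s)]=\operatorname{sech}(s-\tilde s)+O(d^{1/3}+n^{-1}),$$
*with the larger $d$ and the smaller $n$. If $j,n\to\infty$, then $(X,W)(j+\cdot)\Rightarrow(\xi,\xi\dot\xi)$ locally uniformly. Two such windows whose distance diverges have independent limits.*

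*Proof.* At $v=0$,
$$\sqrt T\,\partial_x\eta=\frac{\operatorname{sech}s}{\sqrt{c_0}}\left[\frac{\psi(z)g(z^{-1})'}{1-\rho z}+\frac{g(z)\psi(z^{-1})'}{1-\rho z^{-1}}\right].$$
We have $|1-z|+|1-\rho|\le C|1-\rho z^{\pm1}|$. Replacing $\psi,g,f_0$ by $\bar\psi,\bar g,f_0(0)$ therefore changes $\sqrt Tf_0^{-1}\partial_x\eta$ by $O(\sqrt d)$ uniformly in $\omega$. Now use (A.2) and the identities
$$\int\frac1{(1-\rho z)(1-\tilde\rho z^{-1})}=\frac1{1-\rho\tilde\rho},\qquad\int\frac1{(1-\rho z)(1-\tilde\rho z)}=1.$$
Since $\operatorname{sech}s\operatorname{sech}\tilde s/(1-\rho\tilde\rho)=\operatorname{sech}(s-\tilde s)$, this gives the covariance of $X$.

By (A.2), the variance of $S_\tau$ is $\mathcal I+O(T^{-1})$. Its covariance with $X$ is $O(\sqrt d\int(d+|\omega|)^{-1}+n^{-1})=O(d^{1/3}+n^{-1})$.

Finally, $\|\Delta_a\|\le Cn^{-1/2}$ and $\|\Delta_a\|_2\le C$. So (F4) gives joint Gaussian limits at real points, and (F1) gives tightness. Because $S_\tau$ is constant in $s$, the limit of $W$ is $\xi\dot\xi$. ∎

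### A.3 Reduction to One Dimension

Let $H=\ell+\phi^{-1}\log p$. Up to a constant, $\phi^{-1}\log p=-\lambda s+q(v,s)$, where
$$\phi\,q=\log\tilde p+(b_2-1)\log\Big(1+\frac{\delta}{1-\rho}\Big)-\gamma\log(1+e^{-2s}).$$
Thus
$$|\partial_vq|\le\frac{C}{\phi\sqrt n},\qquad|\partial_v^2q|\le\frac{C}{\phi n},\qquad|\dot q(0,s)|\le \frac{Cd}{\phi}.\tag{A.4}$$
Put $V(s)=W(s)-\lambda+\dot q(0,s)$. Let $M_j$ count the modes in window $j$ that satisfy the first two conditions in (2).

**Lemma A.2** *Let $r$ be small, $j$ and $n$ large, and $1/\phi\le n^{1/4}$. There is an event $E_j$, with $\mathbb P(E_j^c)\le Cn^{-1/40}$, on which the following hold.*

*(i) On each slice, $H$ is strictly concave and has an interior maximizer $\hat v(s)$. The modes correspond to the strict local maxima of $h(s)=H(\hat v(s),s)$.*

*(ii) The functions $\hat v$ and $h$ are holomorphic on $\mathcal D_j$, with $\hat v=\mathcal J^{-1}S+O(n^{-1/5})$ and*
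$$h=\text{const}-\lambda s+q(0,s)+\tfrac12S'\mathcal J^{-1}S+O(n^{-3/20}),\qquad \dot h=V+O(n^{-3/20}).$$
*The constant is the same in all windows.*

*Moreover, for fixed $\phi$, $\mathbb E[M_j^41_{E_j}]\le C$.*

*Proof.* Differentiating twice gives
$$\partial_{ab}\ell=\tfrac12\operatorname{tr}(R\Delta_aR\Delta_b)-\tfrac12\operatorname{tr}(R\Delta_{ab})+\tfrac12\zeta'R\Delta_{ab}R\zeta-\zeta'R\Delta_aR\Delta_bR\zeta .$$
By (A.1) and (A.3), $\|R-I\|\le C\varrho$, $\|\Delta_a\|_2+\|\Delta_{ab}\|_1\le C$, and $\|\Delta_a-\Delta_a|_{v=0}\|_2\le C\varrho$. Hence $\mathbb E\,\partial_v^2\ell=-\mathcal J(s)+O(\varrho)$, with a constant that does not depend on $r$.

Also $\|\Delta_a\|+\|\Delta_{ab}\|_2\le Cn^{-1/2}$, so the centered Hessian has $L^2$ norm $O(n^{-1/2})$. Apply (F1) in the variables $(\tau/\sqrt T,x/\sqrt n,s-j)$, whose domain is fixed, and use Chebyshev's inequality and (A.4). With probability at least $1-Cn^{-1/10}$, uniformly on that domain,
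$$\partial_v^2H=-\mathcal J(s)+O(\varrho+n^{-1/4}),\qquad|S(s)|\le n^{1/20}.\tag{A.5}$$

For small $r$, (A.5) implies strict concavity on each slice. It also implies that $v\mapsto v+\mathcal J_\infty^{-1}\partial_vH$ is a contraction of the complex ball $|v|\le n^{1/10}$ into itself. The fixed point $\hat v(s)$ is holomorphic in $s$, real for real $s$, and of size $O(n^{1/20})$. This proves (i).

At $v=0$, the log likelihood does not depend on $s$, and $\partial_vH=S+O(n^{-1/4})$. Taylor's formula with (A.5) gives the expansions of $\hat v$ and $h$. Cauchy's formula gives that of $\dot h$.

The variable $V(j)$ is a polynomial of degree at most four in $\zeta$. Its variance is that of $W(j)$. This is bounded away from zero for large $j$ and $n$, because $W(j)$ has the nondegenerate limit $\xi(0)\dot\xi(0)$. By (F5), $\mathbb P(|V(j)|\le t)\le Ct^{1/4}$.

Let $E_j$ be the event that (A.5) holds and $|V(j)|>n^{-1/10}$. On $E_j$ we have $|\dot h(j)|\ge|V(j)|/2$ and $\sup|\dot h|\le2\sup|V|$. Therefore (F2) gives
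$$M_j\le C\log\big(4\sup|V|/|V(j)|\big).$$
For fixed $\phi$, $\sup|V|$ is bounded in $L^2$ by (F1) and (F3), and $-\log|V(j)|$ has an exponential upper tail. The moment bound follows. ∎

### A.4 The Crossing Rate

**Lemma A.3** *Almost surely, $\xi\dot\xi-\lambda$ has only simple zeros in $[0,1]$, and none at the endpoints. The number $K(\lambda)$ of its downcrossings there has mean $\kappa(\lambda)$.*

*Proof.* For $\lambda\ne0$, the first claim follows from (F6), since the density of a product of independent normals is bounded away from the origin. For $\lambda=0$, apply (F6) to $\xi$ and to $\dot\xi$.

It follows that $K$ is almost surely constant near any given $\lambda$. The process $\xi$ is holomorphic for $|\operatorname{Im}s|<\pi/4$, so (F2) and (F5) give locally uniform moment bounds for $K(\lambda)$. Hence $\mathbb EK(\lambda)$ is continuous. It is even, by time reversal. It thus suffices to verify (3) for almost every $\lambda>0$.

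From $\operatorname{sech}s=1-s^2/2+5s^4/24+\cdots$ we get $\ddot\xi=-\xi+2Z_2$ at any fixed point, where $\xi,\dot\xi,Z_2$ are independent standard normals. Let $U=\xi\dot\xi$. For bounded continuous $G$, the area formula and stationarity give
$$\int_{\mathbb R} G(\lambda)\,\mathbb EK(\lambda)\,d\lambda=\mathbb E[G(U)\dot U^-]=\tfrac12\mathbb E[G(U)|\dot U|].$$

Change variables from $(\xi,\dot\xi)$ to $\lambda=\xi\dot\xi$ and $w=\xi-\dot\xi$. For $\lambda>0$ there are two preimages, at which $\xi+\dot\xi=\pm\sqrt{w^2+4\lambda}$. The Jacobian is $|\xi+\dot\xi|$, and the normal density equals $e^{-\lambda-w^2/2}/2\pi$. Moreover,
$$\frac{\dot U}{\xi+\dot\xi}=-w+\Big(1+\frac{w}{\xi+\dot\xi}\Big)Z_2 .$$
The two preimages contribute equally after integration over $w$, which yields (3). ∎

### A.5 Proof of Theorem 1

The tube covers $J_T=\frac12\log(1/d_T)+O(1)$ windows. The values of $n$ form a geometric sequence, so
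$$\sum_j\mathbb P(E_j^c)\le C(Td_T)^{-1/40}\to0.$$
We may therefore replace $M_j$ by $M_j^*=M_j1_{E_j}$. The two incomplete windows at the ends contribute $O_p(1)$.

Along any sequence with $j,n\to\infty$, Lemmas A.1 and A.2 give $\dot h(j+\cdot)\Rightarrow\xi\dot\xi-\lambda$, together with its derivative. By Lemma A.3, $M_j^*\Rightarrow K(\lambda)$. For two such windows whose distance diverges, the limits are independent. Since fourth moments are bounded, the means converge to $\kappa(\lambda)$ and the covariances converge to zero.

Fix $\alpha>0$. As these limits hold along all such sequences, there is a $J$ with two properties. Every window at least $J$ from both ends has $|\mathbb EM_j^*-\kappa(\lambda)|\le\alpha$. Any two such windows at least $J$ apart have covariance at most $\alpha$ in absolute value. The remaining windows and pairs are a vanishing fraction of the total. Hence $J_T^{-1}\sum_jM_j^*\to\kappa(\lambda)$ in $L^2$.

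At a mode, the sign of $\rho-\mu$ is that of the last coordinate of $\hat v$, which converges to $\xi$. At a downcrossing $\xi\ne0$: this is clear if $\lambda\ne0$, and for $\lambda=0$ the zeros of $\xi$ are upcrossings. The same argument therefore applies to the modes of each sign. The symmetry $\xi\mapsto-\xi$ shows that the two rates are equal.

Finally, condition on $|Z_1|=w$ in (3). The expectation becomes the average of $\mathbb E|w+(1+t)Z_2|$ and $\mathbb E|w+(1-t)Z_2|$, where $t=w/\sqrt{w^2+4|\lambda|}$. This average is even and convex in $t$, so it decreases in $|\lambda|$. Its unconditional value is $\frac12(1+\sqrt5)\sqrt{2/\pi}$ at $\lambda=0$, and it tends to $\sqrt2\sqrt{2/\pi}$ as $|\lambda|\to\infty$. ∎

### A.6 Proof of Theorem 2

Write $L_T=\log\log T$. Every window has $n\ge C^{-1}\log T$, and $1/\phi=O(L_T)$. So Lemma A.2 applies, and all the events $E_j$ hold with probability tending to one.

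By (F1) and (F3), $\sup_{\mathcal D_j}|S|$ has $L^p$ norm at most $C\sqrt p$ for $2\le p\le n$. Take $p=2L_T$, and apply Markov's inequality and a union bound over the $O(\log T)$ windows. With probability tending to one, simultaneously in all windows,
$$\sup_{\mathcal D_j}|S|^2\le CL_T,\qquad W=X\dot X+O\big((d^{1/3}+n^{-1})L_T\big).\tag{A.6}$$
The second statement follows from the first by Lemma A.1 and Cauchy's formula.

*Part (i).* Fix a small $\alpha>0$, and use $X\dot X\le(X+\dot X)^2/4$. For $j\ge j_1(\alpha)$ and large $T$, the form $X+\dot X$ has variance at most $2+\alpha$. Its matrix has norm $O(n^{-1/2})$.

Apply (F3) with $t=(1+\alpha)L_T$ at each point of a grid of mesh $\alpha$. The probability that any of these bounds fails is $O((\log T)^{-\alpha})$. Between grid points, $X+\dot X$ changes by at most $C\alpha\sqrt{L_T}$, by (A.6). Thus $X\dot X\le(1+C\alpha)L_T$ in all these windows, with probability tending to one.

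If $c>1$, choose $\alpha$ small and $j_1$ large. Then (A.4) and (A.6) give $\dot h<0$ for $j\ge j_1$. In the finitely many earlier windows, $\sup|W|=O_p(1)$, and $|\dot q(0,s)|\le\lambda/2$ if $r$ is small. So $\dot h<0$ there as well, and the tube contains no mode.

*Part (ii).* Choose points $s_0<\cdots<s_I$, spaced $L_T^2$ apart, in the range $T^{-a}<1-\rho<T^{-a/2}$. We can take $I\asymp\log T/L_T^2$. In this range, $d$ and $1/n$ are bounded by a negative power of $T$.

Let $\chi$ be a smooth increasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With $t=\sqrt{\lambda+1}$, put
$$G_i=\chi(X(s_i)-t)\,\chi(\dot X(s_i)-t),\qquad p_T=\big(\mathbb E\chi(Z_1-t)\big)^2=(\log T)^{-c+o(1)}.$$
By Lemma A.1 and (F4), $\mathbb EG_i=p_T$ and $\mathbb E[G_iG_{i'}]=p_T^2$ for $i\ne i'$, up to errors smaller than any power of $1/\log T$. If $c<1$, then $Ip_T\to\infty$. Chebyshev's inequality shows that, with probability tending to one, at least $Ip_T/2$ indices $i<I$ have $G_i>0$.

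At such an index $X\dot X>\lambda+1$, so $\dot h(s_i)>0$. On the other hand, Lemma A.2(ii) and (A.6) give
$$h(s_{i+1})-h(s_i)\le-\lambda L_T^2+CL_T<0.$$
Hence $h$ has a local maximum in $(s_i,s_{i+1})$. It is strict because $h$ is analytic and not constant. Since $Ip_T=(\log T)^{1-c+o(1)}$, the claim follows. ∎

### A.7 Proof of Theorem 3

Normalize $\sigma_0=1$. The map $y_t\mapsto(-1)^ty_t$ preserves the law of the data and sends $(\rho,\mu)$ to $(-\rho,-\mu)$. It suffices to count the modes with $\mu\ge0$.

Let $a$ and $m$ be the vectors with entries $a_t=\sum_{i<t}\mu^{t-1-i}y_i$ and $m_t=\mu^{t-1}$. Put $e=y-\delta a$, $G=m'm$, and $D=1-\rho^2+\delta^2G$. Under $\theta$, we have $e=\sigma(\varepsilon+\delta w_0m)$, and the map $y\mapsto e$ has unit Jacobian. The likelihood is therefore maximized in $\sigma$ at $\sigma^2=Q/T$, and its modes are those of
$$\bar H=-\tfrac T2\log Q-\tfrac12\log D+\tfrac12\log(1-\rho^2),\qquad Q=e'e-\frac{\delta^2G}{D}\,\frac{(m'e)^2}{G}.$$

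**Step 1: Away from the unit root, all modes are close to the line.** Consider $d\le1-\mu\le2d$, where $d=2^{-i}$, $i\ge1$, and $n=Td\ge\frac12\sqrt{\log T}$. Then $G\asymp1/d$. Also $a=Ay$ for a strictly lower triangular matrix with $\|A\|\le C/d$ and $\|A\|_2^2\asymp T/d$. The upper bounds persist for complex $\mu$ within $d/2$ of this range. By (F1) and (F3), with probability at least $1-Cn^{-1/10}$, uniformly in the range,
$$|y'a|\le n^{1/20}\sqrt{T/d},\quad a'a\asymp T/d,\quad|m'y|+d|m'a|\le n^{1/20}d^{-1/2},\quad|y'y/T-1|\le n^{-1/4}.$$
The failure probabilities sum to $o(1)$ over $i$.

We have $|\delta|\le CD$. Indeed, $\delta^2G\ge|\delta|/C$ if $|\delta|\ge d/2$, and $1-\rho^2\ge d/C$ otherwise. Holding $\mu$ fixed, it follows that $|\delta\partial_\delta\log D|\le C$ and $|\delta\partial_\delta(\delta^2G/D)|\le C$.

Put $\bar x=\delta\sqrt{T/d}$. The last term of $Q$, and its image under $\delta\partial_\delta$, are both $O(n^{1/10}(1+\bar x^2/n))$. For $|\bar x|\ge n^{1/10}$, this gives $\delta\partial_\delta Q\ge\bar x^2/C$, while $Q\le C(T+\bar x^2)$. Since $\mu\ge0$, we also have $\delta\partial_\delta\log(1-\rho^2)=-2\rho\delta/(1-\rho^2)\le1$. Therefore
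$$\delta\,\partial_\delta\bar H\le-\min(\bar x^2,T)/C+C<0 .$$
Every critical point thus has $|\delta|\le n^{-2/5}d$ and $Q/T=1+o(1)$. For large $T$ it satisfies the first two conditions in (2).

**Step 2: Counting these modes.** In this model $\beta=\sigma$, $g=\sigma$ and $\psi=\sigma z$. The integrals in Lemma A.1 can be evaluated exactly, and the error term $d^{1/3}$ is absent. The representation (1) holds for all $\rho\in(-1,1)$, and the prior is flat. Hence the proofs of Lemmas A.1 and A.2 apply to every window $j\ge-1$, with $\lambda=0$ and $q=0$.

By Step 1 and the argument of Section A.5, the number of modes with $0\le\mu<1-T^{-1}\sqrt{\log T}$ is $(\frac12\kappa(0)+o_p(1))\log T$. All but $O_p(1)$ of them have $\rho,\mu>0$.

**Step 3: The remaining layer.** We show that $O_p(\log T/\log\log T)$ modes have $1-\mu\le T^{-1}\sqrt{\log T}$.

Multiply the two partial derivatives of $\bar H$ by the positive factor $D^2Q(1-\rho^2)$, and let $F$ be the sum of their squares. Then $F$ is a polynomial in $\rho$ of bounded degree, and its zeros in the parameter space are the critical points. Its coefficients are fixed polynomials in
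$$T,\quad\mu,\quad y'y,\quad y'a,\quad a'a,\quad G,\quad m'y,\quad m'a,\tag{A.7}$$
and the derivatives of these quantities in $\mu$.

We use the standard delineability theorem (Basu, Pollack, and Roy, 2006, Section 5.1). It supplies a finite list of polynomials in the coefficients of $F$, depending only on the degree bound, with the following property. Suppose each member of the list vanishes everywhere or nowhere on an interval of $\mu$. Then over that interval either $F\equiv0$, or the real roots of $F$ form finitely many continuous semialgebraic graphs.

The function $\bar H$ is constant along a graph of critical points, so such an interval carries no mode. Above any single value of $\mu$, the number of modes is at most the degree of $F$. It remains to bound the number of zeros in the layer of each member $P_T(\mu,y)$ of the list that is not identically zero.

Expand $P_T$ in powers of $\mu-1$ and monomials in $y$. For a fixed power and a fixed monomial, the coefficient is a polynomial in $T$ as soon as $T$ is at least the largest index in the monomial. This holds for each quantity in (A.7), because its coefficients are constants or sums over $t\le T$ of polynomials in $t$. The property is preserved by sums, products and derivatives in $\mu$.

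There are thus two cases. Either $P_T\equiv0$ for every $T$, or some fixed power $\nu$ and fixed monomial have a coefficient that is bounded away from zero for large $T$.

In the second case, let $P_{T,\nu}(y)$ be the coefficient of $(\mu-1)^\nu$. It has bounded degree in $T$ variables, so its Hermite expansion gives $\|P_{T,\nu}\|_{L^2}\ge T^{-C}$. By (F5), after enlarging $C$, $|P_{T,\nu}|\ge T^{-C}$ with probability tending to one.

On the other hand, $P_T$ has degree $O(T)$ in $\mu$, and the sum of its absolute coefficients is polynomial in $T$. With probability tending to one, $|P_T|\le T^C$ on the disc $|\mu-1|\le r_2=T^{-1}\log T$.

Suppose $P_T$ has $K$ zeros in the disc $|\mu-1|\le r_1=T^{-1}\sqrt{\log T}$. Divide out these zeros and apply the maximum principle and Cauchy's inequality:
$$T^{-C}r_1^\nu\le\max_{|\mu-1|=r_1}|P_T|\le T^C\Big(\frac{2r_1}{r_2-r_1}\Big)^K .$$
Hence $K=O(\log T/\log\log T)$.

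Adding the modes with $\mu<0$ gives $M_T^{all}/\log T\xrightarrow{p}\kappa(0)=(1+\sqrt5)/2\pi$. Steps 2 and 3 give half this limit on the unit square. ∎
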